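# Every Test of (Infinitely) Many Zero Restrictions Is Nearly a Max-Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** A max-test fits many models, each with one tested parameter, and rejects when the largest weighted statistic is large. Such tests are usually thought to suit only sparse alternatives, and to be conservative under a Bonferroni correction. We show that both drawbacks essentially disappear once the one-parameter models may point away from the coordinate axes. In any dominated model and in any dimension, finite or not, every test of size $\alpha$ admits a Bonferroni max-test of size at most $a$ that rejects whenever it does, except with probability at most $23\alpha/a$ under each alternative. In Gaussian experiments we find the worst-case loss of power at the *same* level: it is asymptotic to $\ln\ln(1/\alpha)/(4\sqrt{\pi\ln(1/\alpha)})$ as $\alpha\to0$. The upper bound extends to the local power of general extremum estimators. In nonlinear regression, max-tests attain Gaussian detection boundaries under heteroscedastic, non-Gaussian martingale difference errors. No result uses sparsity or a bound on the number of restrictions.

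**Key words and phrases**: max-test, Bonferroni, complete class, high dimension, detection boundary.

**AMS classifications**: 62C07, 62F03, 62J15. **JEL classifications**: C12, C55.

## 1 Introduction

Suppose $(\delta_0,\theta_0)$ minimizes a loss $\mathcal L(\delta,\theta)$, where $\delta\in\mathbb R^{k_\delta}$ is a nuisance parameter and $\theta$ has $k_\theta\le\infty$ coordinates. The problem is to test

$$H_0:\theta_0=0\quad\text{against}\quad H_1:\theta_0\neq0 .$$

For a direction $v$ define the *parsimonious loss*

$$\mathcal L_{(v)}(\delta,\tau)\equiv\mathcal L(\delta,\tau v),\qquad\tau\in\mathbb R,$$

and let $t_n(v)$ be the t-ratio of the estimator of $\tau$. Given directions $v_i$ and weights $\mathcal W_i>0$, a *max-test* rejects when

$$\mathcal T_n\equiv\sup_i\mathcal W_i|t_n(v_i)|>1. \tag{1}$$

Hill (2020), building on Ghysels, Hill and Motegi (2020), takes the $v_i$ to be the coordinate axes. He shows that these models identify $H_0$ without sparsity, and he bootstraps $\mathcal T_n$.

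Identification does not tell us how much power is given up by never fitting two tested parameters together. For the coordinate axes the loss can be large. With $k$ orthogonal covariates and equal coefficients, the Wald test needs a noncentrality of order $\sqrt k$, while the max-test needs one of order $k/\ln k$. Is this the cost of parsimony, or only of the choice of axes?

We show it is the choice of axes. This remains true under the crudest calibration. Call (1) a *Bonferroni max-test of level $a$* if the null rejection probabilities of the separate models sum to at most $a$. Such a test needs no covariance matrix, joint limit theory or bootstrap. There are three main results.

First, Bonferroni max-tests come close to containing every test (Theorem 2.3). Take any benchmark test of size $\alpha$ in any dominated model. There is one nonrandom list of Neyman–Pearson tests, with sizes summing to at most $a$, such that under *every* alternative the benchmark rejects alone with probability at most $23\alpha/a$. In linear regression the members of the list are the ordinary t-tests in (1). Hence every detection boundary, sparse or dense and for any design, is attained by a Bonferroni max-test, including its sharp constant.

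Second, we find the price of Bonferroni at equal levels in Gaussian experiments (Theorem 3.1). The worst loss of power, over all dimensions, designs, benchmarks and alternatives, is asymptotic to $(\ln z_\alpha)/(\sqrt{2\pi}\,z_\alpha)$, where $z_\alpha$ is the normal critical value. It therefore vanishes as $\alpha\to0$. To first order the hardest benchmark is the Wald test.

Third, normality is not essential (Theorem 4.1). In nonlinear regression with estimated nuisance parameters and martingale difference errors, a max-test detects what a given test detects under Gaussian errors of slightly larger, known variance. This holds for small signals obeying a fourth-power condition that cannot be dropped.

The list of models depends on the benchmark and may be exponentially long. We bound its length, with the best possible exponent in the Gaussian case, but we do not claim a fast algorithm.

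Section 2 proves the general theorem. Section 3 treats Gaussian experiments and extremum estimators, and Section 4 treats non-Gaussian errors. Section 5 is an example and Section 6 concludes. The remaining proofs are in the Appendix.

### 1.1 Related Literature

#### 1.1.1 Max-Tests and Their Power

Work on parsimonious max-tests has concentrated on calibration. Hill (2023, 2026) allows exponentially many coordinate models in linear settings, using Gaussian approximations in the tradition of Chernozhukov, Chetverikov and Kato (2013).

On the side of power, the coordinate max-test attains the classical detection boundary only for very sparse signals (Donoho and Jin, 2004; Arias-Castro, Candès and Plan, 2011). Li and Fithian (2020) show that it does better when signal sizes are dispersed. Fan, Liao and Yao (2015) combine a quadratic test with a screening statistic, and Kock and Preinerstorfer (2023) show that combining the sup-norm and Euclidean norm tests still misses detectable alternatives. For structured or general sets of alternatives see Addario-Berry et al. (2010) and Abdalla, Paouris and Vershynin (2026). These papers study particular tests or the difficulty of particular sets. We compare max-tests with an arbitrary test, at every alternative at once.

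#### 1.1.2 Complete Classes and Union Bounds

The closest classical result is Birnbaum's (1955): in exponential families, tests with convex acceptance regions form a complete class. A closed convex set is an intersection of half-spaces, so these are max-tests. But their marginal levels may sum to infinity, and calibration requires the joint law. The new point here is control of that sum, which also holds outside exponential families.

Union bounds over nets (Le Cam, 1973) require the squared separation to exceed an entropy, and so deliver estimation rates rather than testing rates. Talagrand's (1987) majorizing measure theorem covers the complement of a symmetric convex set by half-spaces of small total measure, but only after the set is dilated by a constant. For the Wald test such a dilation moves the boundary from $\sqrt k$ to $k$. Random half-spaces are used to approximate convex sets under a *single* Gaussian measure by De, Nadimpalli and Servedio (2024), following Nazarov (2003). We need one cover that works under all shifts.

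#### 1.1.3 Tools

Lemma 2.1 is a version of the gradient condition for optimal mixtures (Lindsay, 1983), obtained from Ekeland's (1974) principle. Lemma 2.2 is the Poisson, or Gumbel-max, device of Maddison, Tarlow and Minka (2014) and Li and El Gamal (2018). Our count of models parallels the sample size for importance sampling in Chatterjee and Diaconis (2018). Covering at random and then repairing what is left goes back to Rogers (1957). Theorem 3.1 uses a deviation inequality of Gozlan et al. (2017), which they also credit to van Handel. It is the sharp log-convex case of results of Eldan and Lee (2018) and Lehec (2016).

Throughout, a test is a measurable function with values in $[0,1]$. $I(\cdot)$ is an indicator and $|\cdot|$ is the Euclidean norm. $\bar\Phi$ is the standard normal upper tail, and $\bar\Phi(z_\alpha)=\alpha$. $K$ is a finite constant that may change from line to line.

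## 2 Completeness of Max-Tests

### 2.1 General Models

**Assumption 1 (Likelihood).** *The sample has law $P_0$ under the null. The alternatives $\{P_\theta:\theta\in\Theta\}$ form a nonempty family with densities $\Lambda_\theta\equiv dP_\theta/dP_0$.*

No structure is imposed on $\Theta$. At this level of generality a parsimonious test is a Neyman–Pearson region $\{\Lambda_\theta>u\}$. In an exponential family with natural parameter $\theta$, this is the uniformly most powerful one-sided test of $\tau=0$ in the one-parameter model $\{P_{\tau\theta}\}$.

We need two lemmas. In both, $f_\theta\geq0$ are measurable functions with $E_0f_\theta\le1$. For a countably supported probability $\pi$ on $\Theta$, write $f_\pi\equiv\sum_\theta\pi_\theta f_\theta$. The first lemma turns a bound on average over $\pi$ into a bound for every $\theta$.

**Lemma 2.1.** *Let $\varphi$ be a test, let $w:[0,\infty)\to[0,1]$ be continuous, and let $c,\varepsilon>0$. There is a countably supported probability $\pi$ such that*

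$$\sup_{\theta\in\Theta}E_0[\varphi\,w(cf_\pi)f_\theta]\le E_0[\varphi\,w(cf_\pi)f_\pi]+\varepsilon .$$

**Proof.** The countably supported probabilities form a closed subset of $\ell_1(\Theta)$, hence a complete metric space. On it,

$$J(\pi)\equiv\frac1cE_0\Big[\varphi\int_0^{cf_\pi}w(x)\,dx\Big]$$

is bounded and 1-Lipschitz. Ekeland's (1974) principle therefore gives $\pi$ with $J(\pi')\le J(\pi)+\frac\varepsilon2\|\pi'-\pi\|_1$ for all $\pi'$.

Let $\pi'$ put weight $1-s$ on $\pi$ and weight $s$ on the point $\theta$. Then $\{J(\pi')-J(\pi)\}/s\le\varepsilon$. The integrand of this quotient is dominated by $|f_\theta-f_\pi|$. Letting $s\downarrow0$ gives $E_0[\varphi\,w(cf_\pi)(f_\theta-f_\pi)]\le\varepsilon$. $\mathcal{QED}$.

The second lemma turns an average into a maximum.

**Lemma 2.2.** *Let $\theta_1,\theta_2,\dots$ be iid draws from $\pi$. Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of an independent unit rate Poisson process. Put $B_i\equiv\{\omega:cf_{\theta_i}(\omega)>\Gamma_i\}$. Then:*

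*a. a given sample point $\omega$ lies in no $B_i$ with probability $\exp\{-cf_\pi(\omega)\}$;*

*b. $\sum_iP_0(B_i)$ has mean at most $c$.*

**Proof.** The pairs $(\theta_i,\Gamma_i)$ form a Poisson process with intensity $\pi\otimes$ Lebesgue. So $\#\{i:\omega\in B_i\}$ is Poisson with mean $cf_\pi(\omega)$. This gives (a), and integrating the mean over $\omega$ gives (b). $\mathcal{QED}$.

A random list that works on average for each $\theta$ need not work for all $\theta$ together, and a union bound over $\Theta$ is not available. The proof of the main theorem gets around this by shrinking the uncovered set under the *null* law, which does not involve $\theta$.

**Theorem 2.3.** *Let Assumption 1 hold, let $\alpha,a\in(0,1)$ and $N\in[1,\infty]$, and let $\varphi$ be any test with $E_0\varphi\le\alpha$. There is a nonrandom list $(\theta_i,u_i)$ in $\Theta\times(0,\infty)$, at most countable and of length at most $aN$, with*

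$$\sum_iP_0(\Lambda_{\theta_i}>u_i)\le a,$$

*such that $\psi\equiv I(\Lambda_{\theta_i}>u_i\text{ for some }i)$ satisfies*

$$E_\theta[\varphi(1-\psi)]\le\frac{23\alpha}{a}+P_\theta(\Lambda_\theta>N)\qquad\text{for every }\theta\in\Theta. \tag{2}$$

*In particular, with $N=\infty$, $E_\theta\psi\ge E_\theta\varphi-23\alpha/a$ for every $\theta$.*

**Proof.** Put

$$f_\theta=\min\{\Lambda_\theta,N\},\qquad\lambda=\tfrac{10}3,\qquad w(x)=\min\{1,\lambda/x\},\qquad c_j=\tfrac{2a}9\,3^{-j}.$$

We construct tests $\varphi=\varphi_0\ge\varphi_1\ge\cdots$ with $E_0\varphi_j\le9^{-j}\alpha$.

*Step 1.* Given $\varphi_j$, apply Lemma 2.1 with $c=c_j$ and $\varepsilon=3^{-j}\alpha/(3a)$ to obtain $\pi_j$. Let $G_j\equiv\{c_jf_{\pi_j}>\lambda\}$. Off $G_j$ we have $w(c_jf_{\pi_j})=1$, and always $xw(c_jx)\le\lambda/c_j$. Hence for every $\theta$,

$$E_0[\varphi_jI(G_j^c)f_\theta]\le\frac{\lambda9^{-j}\alpha}{c_j}+\frac{3^{-j}\alpha}{3a}=\frac{46}3\,3^{-j}\,\frac\alpha a. \tag{3}$$

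*Step 2.* Draw the sets $B_i$ of Lemma 2.2 from $(\pi_j,c_j)$, and let $U_j$ be their union. Consider

$$\frac{\sum_iP_0(B_i)}{c_j},\qquad\frac{\#\{i:\Gamma_i<c_jN\}}{c_jN},\qquad\frac{E_0[\varphi_jI(G_j\setminus U_j)]}{e^{-\lambda}9^{-j}\alpha},$$

where the second is read as zero if $N=\infty$. By Lemma 2.2 and the definition of $G_j$, each has mean at most one. Fix a realization in which their sum, and hence each of them, is at most 3.

Set $\varphi_{j+1}\equiv\varphi_jI(G_j\setminus U_j)$. Since $3e^{-10/3}<1/9$, we have $E_0\varphi_{j+1}\le9^{-j-1}\alpha$, and the induction continues.

*Step 3.* If $\Gamma_i\ge c_jN$ then $B_i$ is empty, and we discard it. Otherwise $B_i=\{\Lambda_{\theta_i}>\Gamma_i/c_j\}$. Collect these sets over all stages. Their null probabilities sum to at most $3\sum_jc_j=a$, and their number is at most $3N\sum_jc_j=aN$.

Where $\psi=0$ we have $\varphi_j=\varphi_jI(G_j^c)+\varphi_{j+1}$ for all $j$. So for every $J$,

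$$\varphi(1-\psi)\le\sum_{j<J}\varphi_jI(G_j^c)+\varphi_J .$$

Since $E_0\varphi_J\to0$, dominated convergence gives $E_0[\varphi_Jf_\theta]\to0$ for each $\theta$. Summing (3) now gives $E_0[\varphi(1-\psi)f_\theta]\le23\alpha/a$. Finally $E_0[\Lambda_\theta-f_\theta]\le P_\theta(\Lambda_\theta>N)$, which proves (2). $\mathcal{QED}$.

**Remark 2.1.** The order $\alpha/a$ cannot be improved under Assumption 1. Let $\alpha\le2a<1$, and let the only alternative be $P_0(\cdot\,|\,B)$ with $P_0(B)=2a$. Every Neyman–Pearson region with positive power costs $2a$, so $\psi$ has no power. The test $\varphi=\alpha I(B)/(2a)$ has size $\alpha$ and power $\alpha/(2a)$.

**Remark 2.2.** If the list may be simulated, one stage suffices. Take $w(x)=e^{-x}$ and $c=a$ in the two lemmas. Averaged over the simulation, the size is at most $a$ and the left side of (2) is at most $\alpha/(ea)+\varepsilon$ for every $\theta$.

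**Remark 2.3.** Countably many benchmarks can be matched at once. Apply the theorem to their supremum, with $\alpha$ the sum of their sizes.

Taking $a=\sqrt{\alpha}$ gives the following.

**Corollary 2.4.** *Let Assumption 1 hold for each $n$, and let $\varphi_n$ have size at most $\alpha_n\in(0,1)$, with $\alpha_n\to0$. There are Bonferroni max-tests $\psi_n$ of level $\sqrt{\alpha_n}$ with*

$$\sup_\theta\{E_\theta\varphi_n-E_\theta\psi_n\}\le23\sqrt{\alpha_n}.$$

*Thus a sequence of alternative sets can be detected with both error probabilities tending to zero if and only if it can be so detected by Bonferroni max-tests.*

The sample size and the alternatives are the same for both tests. This is why sharp constants in detection boundaries are preserved.

### 2.2 Nuisance Parameters

Condition on the covariates. Let $X_\delta$ and $X_\theta$ be the design matrices, with $k_\theta\le\infty$, and let $\Theta$ be any set on which $X_\theta\theta$ is defined.

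**Corollary 2.5.** *Let $\alpha,a\in(0,1)$.*

*a. Let $y=X_\delta\delta+X_\theta\theta+\sigma\epsilon$ with $\epsilon\sim N(0,I_n)$, $(\delta,\sigma)$ unknown, and $\operatorname{rank}X_\delta=k_\delta\le n-2$. Let $\varphi$ have size at most $\alpha$ and be invariant under $y\mapsto sy+X_\delta d$ for $s>0$ and $d\in\mathbb R^{k_\delta}$. There is a level $a$ Bonferroni max-test $\psi$ of the form (1), built from least squares t-ratios with $v_i\in\Theta$, such that*

$$E_{\delta,\theta,\sigma}[\varphi(1-\psi)]\le46\alpha/a\qquad\text{for all }(\delta,\theta,\sigma).$$

*b. In the logit model with index $X_\delta\delta+X_\theta\theta$, let $\varphi$ have size at most $\alpha$ conditionally on $X_\delta'y$. There is a level $a$ Bonferroni combination $\psi$ of exact conditional one-sided tests in parsimonious logit models, with a list depending on $X_\delta'y$, such that $E_{\delta,\theta}[\varphi(1-\psi)]\le23\alpha/a$ for all $(\delta,\theta)$.*

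**Remark 2.4.** If $\varphi$ in (a) is not invariant, the Hunt–Stein theorem (Lehmann and Romano, 2005, Section 8.5) supplies an invariant test whose power is at least the infimum of that of $\varphi$ over each orbit. So invariance costs nothing in minimax comparisons over invariant sets of alternatives.

## 3 The Price of Bonferroni at Equal Levels

Theorem 2.3 allows the max-test a higher level than the benchmark. In Gaussian experiments this allowance becomes unnecessary as the level decreases.

### 3.1 Gaussian Experiments

Observe $Y=\mu+Z$, where $Z$ has $k\le\infty$ iid standard normal coordinates. The null is $\mu=0$ and the alternative is an arbitrary nonempty set $\mathcal M\subset\ell_2\setminus\{0\}$. Normal linear regression with known variance takes this form after $X_\delta$ is partialled out. Correlation among the covariates affects only the geometry of $\mathcal M$.

A level $\alpha$ Bonferroni max-test is now

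$$\psi=I\Big(\frac{|v_i'Y|}{|v_i|}>z_{\alpha_i/2}\text{ for some }i\Big),\qquad v_i\in\mathcal M,\quad\sum_i\alpha_i\le\alpha. \tag{4}$$

Define the worst-case loss of power

$$\Delta(\alpha)\equiv\sup_{k,\,\mathcal M,\,\varphi}\ \inf_\psi\ \sup_{\mu\in\mathcal M}\{E_\mu\varphi-E_\mu\psi\},$$

where $\varphi$ ranges over all tests of size at most $\alpha$ and $\psi$ ranges over (4).

**Theorem 3.1.** *There is an absolute constant $K$ such that, whenever $z\equiv z_\alpha\ge3$,*

$$\frac{\ln z-2}{\sqrt{2\pi}\,z}\ \le\ \Delta(\alpha)\ \le\ \bar\Delta(\alpha)\equiv\frac{\ln z+\ln\ln z+K}{\sqrt{2\pi}\,z}.$$

*More strongly, for each $(k,\mathcal M,\varphi)$ some test (4) has $\sup_{\mu\in\mathcal M}E_\mu[\varphi(1-\psi)]\le\bar\Delta(\alpha)$. Consequently*

$$\Delta(\alpha)\sim\frac{\ln\ln(1/\alpha)}{4\sqrt{\pi\ln(1/\alpha)}}\qquad\text{as }\alpha\to0 .$$

**Remark 3.1.** The lower bound comes from the Wald test with $k\to\infty$. To first order, then, no benchmark under any correlation structure is harder to imitate.

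**Remark 3.2.** The convergence is slow, and the theorem makes no numerical claim at conventional levels. Its content is that the loss vanishes uniformly in the dimension, and at exactly this rate.

### 3.2 Local Power of Extremum Estimators

We return to a general loss. Let $\mathcal V$ be a set of directions, for instance all nonzero finitely supported vectors when $k_\theta=\infty$.

**Assumption 2 (Local Alternatives).**

*a. The observations $\xi_t$ are iid with a law $P$ satisfying $H_0$. For each fixed $v\in\mathcal V$, $t_n(v)=n^{-1/2}\sum_tg_v(\xi_t)+o_p(1)$ under $P$, where $Eg_v=0$ and $Eg_v^2=1$.*

*b. $\mathcal H\equiv\{sg_v:s\ne0,\ v\in\mathcal V\}$ is separable in $L_2(P)$. For each $h\in\mathcal H$ the local alternatives $P_{n,h}$ satisfy, under $P$,*

$$\ln\frac{dP_{n,h}}{dP^n}=n^{-1/2}\sum_th(\xi_t)-\tfrac12Eh^2+o_p(1).$$

**Remark 3.3.** Part (a) is the usual expansion for a single fixed-dimensional estimator with a sandwich standard error. No uniformity in $v$ is needed. For smooth loss, $g_v$ is the normalized nuisance-adjusted score in direction $v$, so $\mathcal H$ consists of the least favorable directions of departure from $H_0$.

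**Corollary 3.2.** *Let Assumption 2 hold, let $z_\alpha\ge3$, and let $\varphi_n$ be any tests with $\limsup_nE_P\varphi_n\le\alpha$. There are $v_i\in\mathcal V$ and levels with $\sum_i\alpha_i\le\alpha$ such that*

$$\psi_{n,J}\equiv I\big(|t_n(v_i)|>z_{\alpha_i/2}\text{ for some }i\le J\big)$$

*satisfies*

$$\lim_{J\to\infty}\lim_{n\to\infty}E_{n,h}\psi_{n,J}\ \ge\ \liminf_{n\to\infty}E_{n,h}\varphi_n-\bar\Delta(\alpha)\qquad\text{for every }h\in\mathcal H .$$

**Remark 3.4.** The list is tuned to $P$, but its validity does not depend on $P$. For each $J$ the union bound gives asymptotic size at most $\alpha$ under any null process, dependent or misspecified, for which each $t_n(v_i)$ is asymptotically standard normal.

## 4 Non-Gaussian and Heteroscedastic Errors

Corollary 3.2 concerns fixed local directions. High dimensional detection boundaries involve alternatives that move with $n$ and have diverging noncentrality. We treat these in the model

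$$y_t=f(x_t,\delta_0,\theta_0)+\epsilon_t,\qquad t=1,\dots,n.$$

The $x_t$ are nonrandom, and $\delta$ lies in a fixed compact set $\mathcal D\subset\mathbb R^{k_\delta}$. The response $f$, the set $\Theta\ni0$, the parameters and the error law may all depend on $n$. Write $\mu_t\equiv f(x_t,\delta_0,\theta_0)$ and $m_t(\delta)\equiv f(x_t,\delta,0)$.

**Assumption 3 (Regression).** *For constants $0<\sigma_L\le\sigma_U$ and $K$:*

*a. $\epsilon_t$ is a martingale difference with respect to a filtration $\mathcal F_t$, with $\sigma_L^2\le E[\epsilon_t^2|\mathcal F_{t-1}]\le\sigma_U^2$ and $P(|\epsilon_t|>u\,|\,\mathcal F_{t-1})\le Ke^{-u/K}$ for all $u>0$.*

*b. $|m_t(\delta)-m_t(\delta')|\le K|\delta-\delta'|$ on $\mathcal D$.*

*c. An estimator $\hat\delta\in\mathcal D$, such as restricted least squares, satisfies $\hat\delta=\delta_n^*+O_p(n^{-1/2})$ for nonrandom $\delta_n^*\in\mathcal D$, with $\delta_n^*=\delta_0$ under $H_0$.*

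The signal is $r_t^*\equiv\mu_t-m_t(\delta_n^*)$. Fix any $\sigma>\sigma_U$. We allow two kinds of benchmark $\varphi_n(y)$.

* **(G)** The size of $\varphi_n$ tends to zero uniformly in $\delta$ under iid $N(0,\sigma^2)$ errors. It *detects* a sequence $\mu$ if its power under those errors tends to one and $\sum_tr_t^{*4}=O(1)$.
* **(R)** The size of $\varphi_n$ tends to zero uniformly in $\delta$ and over all independent mean zero errors bounded by $2\sigma$ with variances at most $\sigma^2$. It *detects* $\mu$ if its power tends to one uniformly over the same errors.

The max-test is built as follows. Put $b_n=(\ln n)^{-3}$ and $T_n=(\ln n)^2$. In case (G) let $F$ be $N(0,\sigma^2)$ conditioned on $[-T_n,T_n]$, and in case (R) let $F$ be uniform on $\{\pm\sigma\}$. Let $V$ be the variance of $F$.

Let $\hat d$ be a point nearest to $\hat\delta$ in a maximal $n^{-1/2}$-separated subset $\mathcal D_n$ of $\mathcal D$. For $d\in\mathcal D_n$, let $e_t(d)$ be $y_t-m_t(d)$ clipped to $[-T_n,T_n]$. Let $\mathcal R_d$ be the set of vectors $r=[f(x_t,\delta,\theta)-m_t(d)]_{t=1}^n$ with $\max_t|r_t|\le b_n$. For $r\in\mathcal R_d$ define

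$$\Lambda_r(e)\equiv\prod_{t=1}^n(1+r_te_t/V).$$

Its logarithm is the dual empirical likelihood criterion (Mykland, 1995), at multiplier $1/V$, for the single restriction that the errors are orthogonal to $r$.

Given probabilities $\pi_d$ on $\mathcal R_d$ and $c_n>0$, draw $r^{(i)}$ from $\pi_{\hat d}$ and $\Gamma_i$ as in Lemma 2.2. Reject when

$$\sup_i\ \frac{c_n}{\Gamma_i}\,\Lambda_{r^{(i)}}(e(\hat d))>1. \tag{5}$$

**Theorem 4.1.** *Let $\varphi_n$ be of type (G) or (R). There are $\pi_d$ and $c_n\to0$, depending neither on the true parameters nor on the error law, such that under Assumption 3:*

*a. under $H_0$, the rejection probability of (5) tends to zero;*

*b. it tends to one along every sequence of alternatives that $\varphi_n$ detects and for which $\max_t|r_t^*|\le b_n/2$.*

**Remark 4.1.** Nothing is assumed about $k_\theta$, or about how $f$ depends on $\theta$. Since $\sigma/\sigma_U$ may be arbitrarily close to one, sharp constants carry over from the Gaussian model with variance $\sigma_U^2$.

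**Remark 4.2.** The fourth-power condition in (G) cannot be dropped. Take no nuisance parameter and signals $r_t^*=\pm\rho_n$, with $\rho_n\le b_n/2$ and $n\rho_n^4\to\infty$. When the variance is known, a test based on $|y|^2$ is consistent against every sign pattern. But with random signs the data are a null sample with slightly larger variance. So no test that is valid throughout Assumption 3 can be consistent against all patterns.

## 5 Example: Linear Regression

Let $k_\delta=0$, $k_\theta=k\le n$ and $X_\theta'X_\theta=nI_k$, with standard normal errors and $k\to\infty$. The scaled coordinate estimators form a vector $Y\sim N(\mu,I_k)$, where $\mu=\sqrt n\theta$. Write $D\equiv|\mu|^2$.

*Dense alternatives.* If $D/\sqrt k\to\infty$, a Wald test with vanishing size is consistent against the whole sphere $|\mu|^2=D$. Under $P_\mu$ we have $\ln\Lambda_\mu\sim N(D/2,D)$. Theorem 2.3 with $N=\exp\{D/2+D^{2/3}\}$ therefore gives a Bonferroni max-test that is also consistent against the whole sphere. It uses at most $\exp\{(\frac12+o(1))D\}$ models.

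*Moderately sparse alternatives.* Let $k^{1-\beta}$ coordinates equal $\sqrt{2\rho\ln k}$, with $\frac12<\beta<\frac34$. The detection boundary is $\rho=\beta-\frac12$, while the coordinate max-test has the larger threshold $(1-\sqrt{1-\beta})^2$ (Donoho and Jin, 2004). Apply Corollary 2.4 with $\Theta$ the set of these vectors. The boundary is then attained by a Bonferroni max-test in which each model has one regressor, a sum of $k^{1-\beta}$ covariates.

*The number of models.* The count $\exp\{(\frac12+o(1))D\}$ applies to any detectable set with $|\mu|^2\le D\to\infty$. The exponent $\frac12$ cannot be lowered. Let $\mu$ be $\sqrt D$ times a coordinate vector, with $D=(2+\varepsilon)\ln k$, so that the coordinate test is consistent. A test using $J$ directions depends on a projection of $Y$ of rank at most $J$. For some coordinate the projected noncentrality is at most $DJ/k$. Consistency thus requires, for large $k$,

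$$J\ge k/D=e^{D/(2+\varepsilon)}/D .$$

*Non-Gaussian errors.* Theorem 4.1 transfers the dense and sparse boundaries to errors satisfying Assumption 3 with $\sigma_U=1$. Its conditions on the signal hold, for example, when $D=O(\sqrt n)$ and $\max_t(x_{\theta,t}'\theta)^2=O(D/n)$.

## 6 Conclusion

Testing one parameter at a time and adding up the levels is enough to attain every detection boundary in a dominated model with a simple null, and in the regression models with nuisance parameters treated above. In Gaussian experiments the remaining loss of power vanishes with the level, at a rate we have determined exactly. The known weaknesses of the max-test belong to the coordinate axes and not to parsimony.

Two questions remain. One is the value of $\Delta(\alpha)$ at conventional levels. The other is to describe the alternatives for which a list of polynomial length suffices and can be found efficiently.

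## A Appendix: Proofs

**Proof of Corollary 2.5.**

*Claim (a).* Let $M$ project onto the orthogonal complement of the columns of $X_\delta$, and let $\nu=n-k_\delta\geq2$. An invariant test is almost surely a function of $U\equiv My/|My|$. Under $H_0$, $U$ is uniform on the unit sphere of the range of $M$.

Put $\mu=MX_\theta\theta/\sigma$. If $\mu=0$ then $E\varphi\le\alpha$ and there is nothing to prove. If $\mu\ne0$, polar coordinates show that the density of $U$ relative to its null law is proportional to

$$\int_0^\infty s^{\nu-1}\exp\{-s^2/2+s\mu'U\}\,ds .$$

This is strictly increasing in $q\equiv\mu'U/|\mu|$. So is the t-ratio $t_n(\theta)=\sqrt{\nu-1}\,q/\sqrt{1-q^2}$. The Neyman–Pearson regions are therefore of the form $\{t_n(\theta)>\text{constant}\}$.

Apply Theorem 2.3 to the laws of $U$ with $\mu\ne0$, using budget $a/2$ and $N=\infty$. Discard regions of null probability zero. Each remaining region has null probability below $\frac12$, so its constant is positive. Making each region two-sided enlarges it and doubles its null probability. This proves (a).

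*Claim (b).* Fix one of the finitely many values of $X_\delta'y$. The conditional law of $y$ does not depend on $\delta$, and its density relative to the conditional null law is proportional to $\exp\{\theta'X_\theta'y\}$. The Neyman–Pearson regions are the exact conditional one-sided tests of $\tau=0$ in the logit model with index $X_\delta\delta+\tau X_\theta\theta$. Apply Theorem 2.3 for each value, and average over $X_\delta'y$. $\mathcal{QED}$.

The proof of Theorem 3.1 uses Theorem 1.4 of Gozlan et al. (2017): if $Z$ is a finite dimensional standard normal vector, $g$ is convex and $Ee^{g(Z)}=1$, then $P(g(Z)\ge s)\le\bar\Phi(\sqrt{2s})$ for all $s\ge0$.

Here $\Lambda_\mu=\exp\{\mu'Y-|\mu|^2/2\}$. Any finite partial sum of a mixture $\Lambda_\pi$ is a log-convex function of a finite dimensional projection of $Y$, with null mean at most one. Normalizing it and passing to the increasing limit gives

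$$P_0(\Lambda_\pi>u)\le\bar\Phi(\sqrt{2\ln u})\le\frac1{\sqrt{2\pi}\,u\sqrt{2\ln u}},\qquad u>1. \tag{A.1}$$

For $z=z_\alpha\ge3$, the Mills ratio bounds give

$$\frac1{3z}\le\alpha e^{z^2/2}\le\frac1{\sqrt{2\pi}\,z}. \tag{A.2}$$

**Proof of Theorem 3.1.**

*Upper bound.* Put $\lambda=2\ln z$, $c=\alpha/8$ and $w(x)=\min\{1,\lambda/x\}$. Apply Lemma 2.1 with $f_\mu=\Lambda_\mu$ and $\varepsilon=z^{-2}$, and let $G\equiv\{c\Lambda_\pi>\lambda\}$. For every $\mu\in\mathcal M$,

$$E_\mu[\varphi I(G^c)]\le E_0[\varphi\min\{\Lambda_\pi,\lambda/c\}]+z^{-2}\le\int_0^{\lambda/c}\min\{\alpha,P_0(\Lambda_\pi>u)\}\,du+z^{-2}.$$

Split the integral at $u_0=e^{z^2/2}$. By (A.2) the first part is at most $1/(\sqrt{2\pi}z)$, and $1\le\lambda/(cu_0)\le48z\ln z$. By (A.1) the integrand beyond $u_0$ is at most $1/(\sqrt{2\pi}zu)$. Hence

$$E_\mu[\varphi I(G^c)]\le\frac{1+\ln(48z\ln z)}{\sqrt{2\pi}\,z}+\frac1{z^2}. \tag{A.3}$$

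Next draw the sets $B_i$ of Lemma 2.2 from $(\pi,c)$, with union $U$. The variables $\sum_iP_0(B_i)/c$ and $E_0[\varphi I(G\setminus U)]/(e^{-\lambda}\alpha)$ each have mean at most one. So some realization has

$$\sum_iP_0(B_i)\le\frac\alpha4,\qquad E_0[\varphi I(G\setminus U)]\le\frac{2\alpha}{z^2}.$$

Apply Theorem 2.3 to the test $\varphi I(G\setminus U)$, with $a=\alpha/4$ and $N=\infty$. This gives a second list, which misses at most $184/z^2$ of that test under every $\mu$.

The two lists consist of half-spaces with normals in $\mathcal M$, and their null probabilities sum to at most $\alpha/2$. Making them two-sided gives a test $\psi$ of the form (4). Then $E_\mu[\varphi(1-\psi)]$ is at most the right side of (A.3) plus $184/z^2$. This is at most $\bar\Delta(\alpha)$ for an absolute constant $K$.

*Lower bound.* Take $k<\infty$ and $\mathcal M=\mathbb R^k\setminus\{0\}$. Let $\varphi$ be the size $\alpha$ test that rejects for large $S\equiv(|Y|^2-k)/\sqrt{2k}$. Average over $\mu\sim N(0,s^2I_k)$ with $s^2=z\sqrt{2/k}$. Then $Y$ has law $Q=N(0,(1+s^2)I_k)$, and $dQ/dP_0=\exp\{u_kS-w_k\}$, where as $k\to\infty$

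$$u_k=\frac z{1+s^2}\to z,\qquad w_k=\frac k2\Big\{\ln(1+s^2)-\frac{s^2}{1+s^2}\Big\}\to\frac{z^2}2 .$$

$S$ converges in law to $N(0,1)$ under $P_0$ and to $N(z,1)$ under $Q$. Therefore $E_Q\varphi\to\frac12$.

Let $B$ be any event determined by $v'Y$, where $|v|=1$. Under $P_0$ and given $v'Y$, the statistic $S$ is a translate of $\chi^2_{k-1}/\sqrt{2k}$. The maximum of that density tends to $1/\sqrt{2\pi}$, so it is at most one for large $k$. Hence for any $x$,

$$Q(B\cap\{S\le x\})\le P_0(B)\int_{-\infty}^xe^{u_ky-w_k}\,dy=P_0(B)\,\frac{e^{u_kx-w_k}}{u_k}.$$

Summing over the regions of a test (4) gives, uniformly over all such tests,

$$E_Q\psi\le Q(S>x)+\alpha e^{u_kx-w_k}/u_k .$$

Take $x=z+d$ with $d=(\ln z)/z$. The right side tends to $\bar\Phi(d)+\alpha e^{z^2/2}$. A supremum over $\mu$ is at least an average, so by (A.2),

$$\Delta(\alpha)\ge\frac12-\bar\Phi(d)-\frac1{\sqrt{2\pi}\,z}\ge\frac{d-d^3/6-1/z}{\sqrt{2\pi}}\ge\frac{\ln z-2}{\sqrt{2\pi}\,z}.$$

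The asymptotic formula follows from $z_\alpha\sim\sqrt{2\ln(1/\alpha)}$. $\mathcal{QED}$.

**Proof of Corollary 3.2.** Let $\{e_l\}_{l=1}^k$, $k\le\infty$, be an orthonormal basis of the closed span of $\mathcal H$. Let $\mu_h$ be the coordinate vector of $h$, and put $Y_n=[n^{-1/2}\sum_te_l(\xi_t)]_l$.

Under $P$, along a subsequence, $(\varphi_n,Y_n)$ converges in law in $[0,1]\times\mathbb R^k$ to a pair $(R,Y)$, where $Y$ has iid standard normal coordinates. The test $\varphi(Y)\equiv E[R|Y]$ has size at most $\alpha$.

Approximating $h$ in $L_2(P)$ by finite combinations of the $e_l$ shows that $n^{-1/2}\sum_th(\xi_t)$ converges to $\mu_h'Y$, jointly with this pair and jointly over finitely many $h$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), along the same subsequence,

$$E_{n,h}\varphi_n\to E\big[R\exp\{\mu_h'Y-|\mu_h|^2/2\}\big]=E_{\mu_h}\varphi .$$

Thus $\liminf_nE_{n,h}\varphi_n\le E_{\mu_h}\varphi$ for every $h\in\mathcal H$.

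Apply Theorem 3.1 to $\varphi$ with $\mathcal M=\{\mu_h:h\in\mathcal H\}$. Each direction of the resulting test $\psi$ is a multiple of some $\mu_{g_{v_i}}$. By the third lemma again, $E_{n,h}\psi_{n,J}$ converges to the power at $\mu_h$ of the first $J$ regions of $\psi$. This increases to $E_{\mu_h}\psi$ as $J\to\infty$. $\mathcal{QED}$.

**Proof of Theorem 4.1.** Write $b=b_n$ and $T=T_n$, so that $bT\to0$ and $V\to\sigma^2$. All statements are for large $n$.

*Step 1: choice of $\pi_d$ and $c_n$.* For $r\in\mathcal R_d$, let $Q_r$ have density $\Lambda_r$ with respect to $Q_0\equiv F^n$. Since $F$ is symmetric, $Q_r$ is a product probability whose $t$-th coordinate has mean $r_t$ and variance $V-r_t^2$.

Let $\alpha_n>0$ bound the size of $\varphi_n$, with $\alpha_n\to0$, and put $\varphi^d(e)\equiv\varphi_n(m(d)+e)$. Then $E_{Q_0}\varphi^d\le2\alpha_n$. In case (R) this is immediate. In case (G), $Q_0$ has density at most $p^{-n}$ relative to $N(0,\sigma^2I_n)$, where $p\equiv1-2\bar\Phi(T/\sigma)=1-o(1/n)$.

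Put $c=c_n=\sqrt{\alpha_n}$ and $w(x)=1/(1+x)$. Lemma 2.1 with $\varepsilon=c$ gives $\pi_d$ such that $E_{Q_r}[\varphi^dw(c\Lambda_{\pi_d})]\le2\alpha_n/c+c=3c$ for all $r\in\mathcal R_d$. Hence

$$E_{Q_r}w(c\Lambda_{\pi_d})\le3c+E_{Q_r}[1-\varphi^d]\qquad\text{for all }r\in\mathcal R_d. \tag{A.4}$$

*Step 2: reduction to nonrandom $d$.* By Lemma 2.2, given the data, the test accepts with probability $\exp\{-c\Lambda_{\pi_{\hat d}}(e(\hat d))\}$. With arbitrarily high probability $\hat d$ lies in a ball of radius $O(n^{-1/2})$ about $\delta_n^*$, and such a ball contains a bounded number of points of $\mathcal D_n$. This is Le Cam's discretization argument.

It therefore suffices to fix a nonrandom sequence $d\in\mathcal D_n$ with $|d-\delta_n^*|=O(n^{-1/2})$, and to prove that $c\Lambda_\pi(e)$ tends in probability to zero in (a) and to infinity in (b). Here $\pi=\pi_d$ and $e=e(d)$.

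Put $r_t\equiv\mu_t-m_t(d)=r_t^*+O(n^{-1/2})$, so that $r\in\mathcal R_d$. Then $e_t$ is $r_t+\epsilon_t$ clipped at $\pm T$. Clipping moves a point toward $r_t$, and the conditional tails of $\epsilon_t$ are exponential. So, uniformly in $t$,

$$E[e_t|\mathcal F_{t-1}]=r_t+O(1/n),\qquad E[(e_t-r_t)^2|\mathcal F_{t-1}]\le\sigma_U^2,\qquad E[e_t^2|\mathcal F_{t-1}]\ge\sigma_L^2/2. \tag{A.5}$$

*Step 3: size.* Under $H_0$ we have $r^*=0$, so $\kappa_t\equiv E[e_t|\mathcal F_{t-1}]=O(n^{-1/2})$. Telescoping gives $\Lambda_\pi(e)=\prod_t(1+\lambda_te_t)$, where

$$\lambda_t=\frac{\sum_\rho\pi_\rho\,(\rho_t/V)\prod_{s<t}(1+\rho_se_s/V)}{\sum_\rho\pi_\rho\prod_{s<t}(1+\rho_se_s/V)}$$

is $\mathcal F_{t-1}$-measurable with $|\lambda_t|\le b/V$. For $|x|\le\frac12$ we have $\sqrt{1+x}\le1+x/2-x^2/16$. By (A.5),

$$E\big[\sqrt{1+\lambda_te_t}\,\big|\,\mathcal F_{t-1}\big]\le1+\frac{\lambda_t\kappa_t}2-\frac{\lambda_t^2\sigma_L^2}{32}\le1+\frac{2\kappa_t^2}{\sigma_L^2}=1+O(1/n).$$

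Thus $E\sqrt{\Lambda_\pi(e)}=O(1)$. Since $c\to0$, this proves (a).

*Step 4: $E_{Q_r}[1-\varphi^d]\to0$ in (b).* In case (R), if $\tilde e\sim Q_r$ then $m(d)+\tilde e=\mu+(\tilde e-r)$. The errors $\tilde e_t-r_t$ are independent with mean zero, are bounded by $2\sigma$, and have variance at most $\sigma^2$. The claim follows from the definition of detection.

In case (G), let $N_r\equiv N(r,\sigma^2I_n)$, so that $E_{N_r}[1-\varphi^d]\to0$. Let $\phi$ be the $N(0,\sigma^2)$ density. Using $\phi(y)^2/\phi(y-r_t)=e^{r_t^2/\sigma^2}\phi(y+r_t)$,

$$\begin{aligned}E_{N_r}\Big(\frac{dQ_r}{dN_r}\Big)^2&\le p^{-2n}\prod_te^{r_t^2/\sigma^2}\Big\{\Big(1-\frac{r_t^2}V\Big)^2+\frac{r_t^2\sigma^2}{V^2}\Big\}\\&\le p^{-2n}\exp\Big\{\Big(\frac\sigma V-\frac1\sigma\Big)^2\sum_tr_t^2+\frac1{V^2}\sum_tr_t^4\Big\}.\end{aligned}$$

This is $O(1)$, because $1-p$ and $\sigma^2-V$ are $o(1/n)$ and $\sum_tr_t^4\le8\sum_tr_t^{*4}+O(1/n)$. The Cauchy–Schwarz inequality gives the claim.

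*Step 5: replacing the errors.* Let $\tilde e\sim Q_r$ be independent of $\mathcal F_n$, and define the Lindeberg hybrids

$$H_t\equiv w\big(c\Lambda_\pi(e_1,\dots,e_t,\tilde e_{t+1},\dots,\tilde e_n)\big).$$

By (A.4) and Step 4, $EH_0\to0$.

Condition on $\mathcal F_{t-1}$ and $\tilde e_{t+1},\dots,\tilde e_n$, and write $E_*$ for the conditional expectation. As a function of its $t$-th argument $y$, the quantity $1+c\Lambda_\pi$ is affine. Write it as $A(1+ux)$ with $x=y-r_t$. Then $A\ge1$ and $|u|\le(b/V)/(1-b^2/V)\le2b/V$. For $|y|\le T$ we have $|ux|\le\eta\equiv4bT/V\to0$.

Now use the identity $1/(1+ux)=1-ux+u^2x^2/(1+ux)$. With (A.5) for $e_t$, and the mean and variance of $\tilde e_t$, it gives

$$E_*H_t\le\frac1A\Big\{1+O\Big(\frac bn\Big)+\frac{u^2\sigma_U^2}{1-\eta}\Big\},\qquad E_*H_{t-1}\ge\frac1A\Big\{1+\frac{u^2(V-b^2)}{1+\eta}\Big\}.$$

Since $V\to\sigma^2>\sigma_U^2$, we have $\sigma_U^2/(1-\eta)\le(V-b^2)/(1+\eta)$. Therefore $EH_t\le\{1+O(b/n)\}EH_{t-1}$ uniformly in $t$, and

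$$Ew(c\Lambda_\pi(e))=EH_n\le\{1+o(1)\}EH_0\to0 .$$

So $c\Lambda_\pi(e)\to\infty$ in probability, which proves (b). $\mathcal{QED}$.

## References

Abdalla, P., G. Paouris, and R. Vershynin (2026): "On the Geometry of Gaussian Mean Shift Detection," arXiv:2611.14264.

Addario-Berry, L., N. Broutin, L. Devroye, and G. Lugosi (2010): "On Combinatorial Testing Problems," *Annals of Statistics*, 38.

Arias-Castro, E., E. J. Candès, and Y. Plan (2011): "Global Testing under Sparse Alternatives: ANOVA, Multiple Comparisons and the Higher Criticism," *Annals of Statistics*, 39.

Birnbaum, A. (1955): "Characterizations of Complete Classes of Tests of Some Multiparametric Hypotheses, with Applications to Likelihood Ratio Tests," *Annals of Mathematical Statistics*, 26.

Chatterjee, S., and P. Diaconis (2018): "The Sample Size Required in Importance Sampling," *Annals of Applied Probability*, 28.

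Chernozhukov, V., D. Chetverikov, and K. Kato (2013): "Gaussian Approximations and Multiplier Bootstrap for Maxima of Sums of High-Dimensional Random Vectors," *Annals of Statistics*, 41.

De, A., S. Nadimpalli, and R. A. Servedio (2024): "Gaussian Approximation of Convex Sets by Intersections of Halfspaces," *IEEE Symposium on Foundations of Computer Science*.

Donoho, D., and J. Jin (2004): "Higher Criticism for Detecting Sparse Heterogeneous Mixtures," *Annals of Statistics*, 32.

Ekeland, I. (1974): "On the Variational Principle," *Journal of Mathematical Analysis and Applications*, 47.

Eldan, R., and J. R. Lee (2018): "Regularization under Diffusion and Anticoncentration of the Information Content," *Duke Mathematical Journal*, 167.

Fan, J., Y. Liao, and J. Yao (2015): "Power Enhancement in High-Dimensional Cross-Sectional Tests," *Econometrica*, 83.

Ghysels, E., J. B. Hill, and K. Motegi (2020): "Testing a Large Set of Zero Restrictions in Regression Models, with an Application to Mixed Frequency Granger Causality," *Journal of Econometrics*, 218.

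Gozlan, N., M. Madiman, C. Roberto, and P.-M. Samson (2017): "Deviation Inequalities for Convex Functions Motivated by the Talagrand Conjecture," arXiv:1706.08688.

Hill, J. B. (2020): "Testing (Infinitely) Many Zero Restrictions," arXiv:2011.01983.

Hill, J. B. (2023): "Testing Many Zero Restrictions in a High Dimensional Linear Regression Setting," arXiv:2301.09172.

Hill, J. B. (2026): "A High Dimensional Wild Bootstrap Max-Test for Detecting the Presence of Significant Predictors," arXiv:2604.27813.

Kock, A. B., and D. Preinerstorfer (2023): "Consistency of $p$-Norm Based Tests in High Dimensions: Characterization, Monotonicity, Domination," *Bernoulli*, 29.

Le Cam, L. (1973): "Convergence of Estimates under Dimensionality Restrictions," *Annals of Statistics*, 1.

Lehec, J. (2016): "Regularization in $L_1$ for the Ornstein–Uhlenbeck Semigroup," *Annales de la Faculté des Sciences de Toulouse*, 25.

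Lehmann, E. L., and J. P. Romano (2005): *Testing Statistical Hypotheses*, 3rd ed., Springer.

Li, C. T., and A. El Gamal (2018): "Strong Functional Representation Lemma and Applications to Coding Theorems," *IEEE Transactions on Information Theory*, 64.

Li, X., and W. Fithian (2020): "Optimality of the Max Test for Detecting Sparse Signals with Gaussian or Heavier Tail," arXiv:2006.12489.

Lindsay, B. G. (1983): "The Geometry of Mixture Likelihoods: A General Theory," *Annals of Statistics*, 11.

Maddison, C. J., D. Tarlow, and T. Minka (2014): "A* Sampling," *Advances in Neural Information Processing Systems*, 27.

Mykland, P. A. (1995): "Dual Likelihood," *Annals of Statistics*, 23.

Nazarov, F. (2003): "On the Maximal Perimeter of a Convex Set in $\mathbb R^n$ with Respect to a Gaussian Measure," in *Geometric Aspects of Functional Analysis*, Springer.

Rogers, C. A. (1957): "A Note on Coverings," *Mathematika*, 4.

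Talagrand, M. (1987): "Regularity of Gaussian Processes," *Acta Mathematica*, 159.

van der Vaart, A. W. (1998): *Asymptotic Statistics*, Cambridge University Press.
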